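\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\osc}{osc}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\tot}[1]{[\![#1]\!]}
\newcommand{\hn}{\hat n}

\begin{document}

\title{A Local Dirichlet Law for Large Deviations of the Consensus Value in Homogeneous Directed Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the value on which $n$ agents agree when, in each round, agent $i$ hears each neighbor independently with probability $p_i$ and averages what it hears with its own state. Earlier work on this model concerns the mean and the variance. We determine the exact exponential rate of the tail probabilities on vertex-transitive graphs of fixed degree with a common $p$, and on tori of any dimension with i.i.d.\ probabilities $p_i$ bounded away from $0$ and $1$. For slowly varying initial conditions, and deviations below a threshold that does not shrink with $n$, the rate is that of a Dirichlet mean. The network enters through one constant, which is explicit in the transitive case. The threshold cannot be removed in general. When links are rarely active, with a common probability, the same law holds on every connected graph without smoothness or threshold, provided a positive fraction of the agents start at the largest value.
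\end{abstract}

\section{Introduction}

Repeated local averaging is a basic tool of distributed control and a standard model of opinion formation \cite{DeGroot,OFM}. If links fail at random and in one direction at a time, the agents still agree under mild conditions \cite{TJ08}, but they agree on a random value $x^*$. A user of the algorithm needs to know how likely this value is to miss its target by a given amount.

Most of what is known concerns two moments. Tahbaz-Salehi and Jadbabaie \cite{TJ10} express the mean and variance of $x^*$ through eigenvectors. For the model studied here, Preciado, Tahbaz-Salehi and Jadbabaie \cite{PTJ} compute the mean, bound the variance, and single out the distribution of $x^*$ as the open problem. Frasca and Hendrickx \cite{FH} obtain variance bounds of order $1/n$ with no spectral assumption, and sharp variance estimates for asynchronous models appear in \cite{EPP,Ber}. The whole law is known for special weights. Notably, Chamayou and Letac \cite{CL} show that independent Dirichlet rows with balanced parameters give Dirichlet influence weights, and McKinlay \cite{McK} characterizes the matrix laws with a Dirichlet limit. The influence weights are also the steady state of a mass transport process. For such processes, Gamma-type large deviations have been predicted from an additivity postulate \cite{CPM,DCP}, in the spirit of macroscopic fluctuation theory \cite{MFT}. The obstacle to a proof is that the steady state is in general neither explicit nor reversible.

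We show that a Dirichlet law emerges in large networks even though the weights are not Dirichlet. Let $\pi$ be the vector of expected influences. Our results have the form
\begin{equation}\label{LD}
\log\PP(x^*\ge\xi)=-\alpha I(\xi)+o(n),\qquad
I(\xi)=\sup_\tau\sum_i\pi_i\log\bigl(1-\tau(x_i(0)-\xi)\bigr),
\end{equation}
where $\alpha$ is of order $n$ and $\tau$ ranges over the values that make all arguments positive. The function $I$ is Owen's empirical likelihood \cite{Owen}, and it is the rate function of a Dirichlet mean \cite{GO}.

Theorem \ref{main} proves (\ref{LD}) on bounded-degree networks that satisfy a smoothing condition and a relation between second moments. The initial condition must vary slowly along the graph, and $\xi$ must lie in an interval above the mean whose length does not shrink with $n$. We verify the hypotheses for all vertex-transitive graphs of fixed degree with a common link probability (Theorem \ref{transitive}), and for tori whose agents have i.i.d.\ link probabilities bounded away from $0$ and $1$ (Theorem \ref{disorder}). Far from the mean, (\ref{LD}) can be false (Theorem \ref{fail}). If the links have a common probability and are rarely active, it holds on every connected graph and at every level between the mean and the largest initial value, as long as a positive fraction of the agents hold that value (Theorem \ref{sparse}). To our knowledge, no exact tail exponent was previously known for this model.

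Section II describes the model and reduces (\ref{LD}) to an identity for a transform of $x^*$. Section III proves that identity, and Section IV applies it to specific networks. Section V treats deviations far from the mean, and Section VI concludes. Three proofs are deferred to the appendices.

\section{The Consensus Value and Dirichlet Means}

Let $G$ be a connected undirected graph on $n\ge2$ vertices, with degrees $d_i\le\Delta$. In each round, agent $i$ hears a random set $S_i$ that contains each of its neighbors with probability $p_i\in(0,1)$. All these choices are independent. The states follow
\[
\mathbf x(k)=W_k\mathbf x(k-1),
\]
where the $W_k$ are independent copies of the matrix $W$ with $w_{ij}=1/(1+|S_i|)$ for $j\in S_i\cup\{i\}$ and $w_{ij}=0$ otherwise. By \cite{TJ08}, $W_k\cdots W_1\to\mathbf 1\omega^T$ almost surely, for a random probability vector $\omega$. Thus $x^*=\omega^T\mathbf x(0)$.

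For distinct neighbors $j,l$ of $i$, put
\[
a_i=\E w_{ij},\qquad b_i=\E w_{ij}^2,\qquad c_i=\E w_{ij}w_{il}.
\]
The matrix $P=\E W$ is reversible with stationary distribution $\pi_i\propto1/a_i$, and $\E\omega=\pi$ \cite{PTJ}. We write
\[
\bar x=\sum_i\pi_ix_i(0)=\E x^*,\qquad v=\sum_i\pi_i(x_i(0)-\bar x)^2 .
\]
We consider sequences of networks with $n\to\infty$ and suppress the index. Only upper tails are discussed, since lower tails follow on replacing $\mathbf x(0)$ by $\mathbf 1-\mathbf x(0)$.

If $\omega$ were Dirichlet with parameters $\alpha\pi_i$, the Markov--Krein identity \cite{CR} would give $\E(\omega^Ty)^{-\alpha}=\prod_iy_i^{-\alpha\pi_i}$ for all positive vectors $y$. We aim for the approximate version
\begin{equation}\label{MK}
\log\E(\omega^Ty)^{-\alpha}=-\alpha\sum_i\pi_i\log y_i+o(n).
\end{equation}
The following lemma, proved in Appendix A, shows that this is enough.

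\begin{lemma}\label{invert}
Let $\mathbf x(0)\in[0,1]^n$ and $\bar x\le\xi\le1$. Suppose that $\alpha/n$ and $v$ are bounded away from $0$ and $\infty$, and that the supremum defining $I(\xi)$ is attained at a bounded sequence $\tau_n\ge0$. Suppose there is $t_0>0$ such that, for $0\le t\le t_0$, the vectors $y_i=1-(\tau_n+t)(x_i(0)-\xi)$ have entries in one compact subset of $(0,\infty)$ and satisfy (\ref{MK}). Then (\ref{LD}) holds.
\end{lemma}

\section{Transform Analysis for Homogeneous Networks}

Throughout this section we assume the following.
\begin{itemize}
\item[(H0)] The bound $\Delta$ is fixed, all $p_i$ are at least a fixed $p_0>0$, and $\alpha/n$ is bounded away from $0$ and $\infty$.
\end{itemize}
Constants $C$ and $O(\cdot)$ depend only on these bounds.

\subsection{Second Moments and Homogeneity}

Put $\kappa_i=\alpha\pi_i$, so that $1/C\le\kappa_i\le C$. We use the inner product $\langle f,g\rangle=\sum_i\kappa_if_ig_i$ and its norm $\|\cdot\|$. The matrix $P$ is self-adjoint, and it contracts every $\kappa$-weighted $\ell^q$ norm. Define seminorms $\gamma_i,\sigma_i$ and the energy $\En$ by
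\[
\gamma_i(f)^2=\sum_jP_{ij}\bigl(f_j-(Pf)_i\bigr)^2,\qquad
\sigma_i(f)^2=\var\bigl((Wf)_i\bigr),\qquad
\En(f)=\sum_i\kappa_i\gamma_i(f)^2=\|f\|^2-\|Pf\|^2 .
\]
If $\osc_if$ is the oscillation of $f$ over $i$ and its neighbors, then $\osc_if/C\le\gamma_i(f)\le\osc_if/2$.

Let $V_i(f)=\sum_jw_{ij}(f_j-(Wf)_i)^2$. The law of total variance gives $\gamma_i^2=\sigma_i^2+\E V_i$. When $i$ hears all its neighbors, $V_i(f)\ge(\osc_if)^2/(\Delta+1)^2$. Hence
\begin{equation}\label{theta}
\sigma_i(f)^2\le\theta\,\gamma_i(f)^2,\qquad \theta=1-p_0^\Delta/(\Delta+1)^2<1 .
\end{equation}
Comparing noise with dissipation in this way is the idea behind the variance bounds of \cite{FH}. Since $P_{ii}\ge1/(\Delta+1)$, the spectrum of $P$ is bounded away from $-1$. The spectral theorem therefore gives
\begin{equation}\label{spec}
\En(P^sf)\le\En(f),\qquad
\sum_{s\ge0}\En(P^sf)=\|f\|^2-\alpha(\pi^Tf)^2,\qquad
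\sum_{s\ge0}\|(I-P)P^sf\|^2\le C\En(f).
\end{equation}

We have $\omega^T=\omega'^TW_1$, where $\omega'$ is a copy of $\omega$ independent of $W_1$. The rows of $W_1$ are independent, so $\E(\omega^Tf)^2=\E(\omega^TPf)^2+\sum_l\E[\omega_l^2]\sigma_l(f)^2$. Iterating,
\begin{equation}\label{second}
\E(\omega^Tf)^2=(\pi^Tf)^2+\sum_{s\ge0}\sum_l\E[\omega_l^2]\,\sigma_l(P^sf)^2 .
\end{equation}
Define
\[
m_i=\alpha(\alpha+1)\E\omega_i^2,\qquad B_i=m_i-\kappa_i(\kappa_i+1),\qquad
F(f)=\sum_im_i\sigma_i(f)^2-\En(f).
\]
Both $B_i$ and the quadratic form $F$ would vanish if $\omega$ were Dirichlet with parameters $\kappa_i$.

Apply (\ref{second}) to the unit vector $e_i$. If $M=\max_l\E\omega_l^2/\pi_l$, then (\ref{theta}) and (\ref{spec}) give $\E\omega_i^2\le\pi_i^2+\theta M\pi_i$. So $M\le\max_i\pi_i/(1-\theta)$ and $m_i\le C$. The same identity, together with $\sum_s\En(P^se_i)=\kappa_i-\alpha\pi_i^2$, identifies $B_i$. Writing $F(f,g)$ for the symmetric bilinear form of $F$, we obtain
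\begin{equation}\label{FB}
|F(f,g)|\le C\sum_i\kappa_i\gamma_i(f)\gamma_i(g),\qquad B_i=\sum_{s\ge0}F(P^se_i),\qquad |B_i|\le C .
\end{equation}

\begin{definition}
A sequence of networks is \emph{homogeneous with parameter $\alpha$} if (H0) holds and there are a fixed $\nu\in(0,1/2]$, a sequence $\eta\to0$, and a sequence $K\ge1$ growing at most like a power of $\log n$, such that:
\begin{itemize}
\item[(H1)] $\sum_l|P^s(i,l)-P^s(j,l)|\le K(s+1)^{-\nu}$ for all adjacent $i,j$ and all $s\ge0$;
\item[(H2)] $|F(f)|\le\eta\,\En(f)+K\|(I-P)f\|^2$ for all $f$.
\end{itemize}
A sequence of vectors $f$ is \emph{slowly varying} if $\sum_{i\sim j}(f_i-f_j)^2=o(n/(\log n)^J)$ for every fixed $J$.
\end{definition}

Condition (H2) is a fluctuation--dissipation relation: on nearly harmonic profiles, noise and dissipation balance. On a torus, slowly varying vectors include samples of Lipschitz functions and indicators of boxes.

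\subsection{A Change of Measure}

Fix a small $\delta\in(0,1/2]$, to be chosen in terms of the bounds in (H0). Let $y\in[e^{-\delta},e^\delta]^n$ be slowly varying, run the dynamics from $y(0)=y$, and put $u_i(k)=\log y_i(k)$. Then $|u_i(k)|\le\delta$. Abbreviate $\gamma_i(k)=\gamma_i(u(k))\le\delta$ and $\sigma_i(k)=\sigma_i(u(k))$. Define $\zeta$ by
\[
u(k+1)=Pu(k)+\zeta(k).
\]
We have $|\zeta_i|\le\min(1,C\gamma_i)$, and Taylor's formula gives $\zeta_i=((W-P)u)_i+\frac12V_i(u)+O(\gamma_i^3)$. Given the current state $u$, therefore,
\[
\E\zeta_i=\tfrac12(\gamma_i^2-\sigma_i^2)+O(\gamma_i^3),\qquad \E\zeta_i^2=\sigma_i^2+O(\gamma_i^3).
\]
It follows that $\log\E e^{-\kappa_i\zeta_i}=\frac12[\kappa_i(\kappa_i+1)\sigma_i^2-\kappa_i\gamma_i^2]+O(\gamma_i^3)$, and so
\begin{equation}\label{ell}
\ell(u):=\sum_i\log\E e^{-\kappa_i\zeta_i}
=\tfrac12\Bigl(F(u)-\sum_iB_i\sigma_i(u)^2\Bigr)+O\Bigl(\sum_i\gamma_i(u)^3\Bigr).
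\end{equation}

Let $Q_0$ be the law of $(W_k)_{k\ge1}$ under which, given the earlier rounds, the rows of $W_{k+1}$ are independent and row $i$ has its original law tilted by $e^{-\kappa_i\zeta_i(k)}$. Put $\Phi_k=-\sum_i\kappa_iu_i(k)$. Since $\kappa^TP=\kappa^T$, the density of $Q_0$ with respect to $\PP$ on the first $N$ rounds is
\begin{equation}\label{dens}
\exp\Bigl(\Phi_N-\Phi_0-\sum_{k<N}\ell(u(k))\Bigr).
\end{equation}
We must show that $\sum_k\ell(u(k))$ is negligible on the exponential scale. As in the variational approach of \cite{DE}, we bound its mean under an arbitrary law $Q$ with finite relative entropy $H=H(Q\,|\,Q_0)$.

Put $\hn=n+H$. The symbol $o(\hn)$ denotes a quantity whose ratio to $\hn$ tends to zero uniformly in $Q$. For a nonnegative random field $f_i(k)$, write
\[
\tot f=\E_Q\sum_{k\ge0}\sum_i\kappa_if_i(k).
\]

Reveal the rows one at a time, round by round. Let $\mathcal G_{k,i}$ be the information available just before row $i$ of $W_{k+1}$ is revealed. Let $h_i(k)$ be the total variation distance between the conditional laws of that row under $Q$ and $Q_0$. The chain rule for entropy and Pinsker's inequality give $\tot{h^2}\le CH$. The conditional law under $Q$ is within distance $h_i(k)+C\gamma_i(k)$ of the original law. Hence, with $g_i(k)=\E_Q[\zeta_i(k)\mid\mathcal G_{k,i}]$,
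\begin{equation}\label{cond}
|g|\le C\gamma(\gamma+h),\qquad
\E_Q[\zeta^2\mid\mathcal G]=\sigma^2+O\bigl(\gamma^2(\gamma+h)\bigr)\le\theta\gamma^2+C\delta(\gamma^2+h^2).
\end{equation}

For any vectors $f,z$,
\begin{equation}\label{energy}
\En(f)=\|f\|^2-\|Pf+z\|^2+2\langle Pf,z\rangle+\|z\|^2 .
\end{equation}
Apply this to $f=u(k)$ and $z=\zeta(k)$, sum over $k<N$, and use (\ref{cond}) and $|u|\le\delta$. We get
\[
\E_Q\sum_{k<N}\En(u(k))\le Cn+(\theta+C\delta)\,\E_Q\sum_{k<N}\En(u(k))+C\delta H .
\]
We take $\delta$ so small that the factors $\theta+C\delta$, here and in Lemma \ref{split}, are at most $\theta_1=(1+\theta)/2$. Then
\begin{equation}\label{total}
\tot{\gamma^2}\le C\hn,\qquad \tot{|g|}\le C\hn .
\end{equation}

\subsection{Rough and Smooth Parts of the Trajectory}

From now on the networks are homogeneous. The expansion (\ref{ell}) is useful only where $\gamma$ is small, so we must control
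\[
\Psi(\rho)=\tot{\gamma^2\,\mathbf 1\{\gamma>\rho\}} .
\]
Let $\varepsilon=\max(1,\En(u(0)))/n$. Since $y$ is slowly varying, $K\varepsilon^t\to0$ for every fixed $t>0$. Take $\rho=\varepsilon^t$ with $t\in(0,1]$ fixed, and let $T=\lceil\rho^{-1/2}\rceil$. The $o(\cdot)$ terms below may depend on $t$, but the constants $C$ do not.

Call $(k,i)$ \emph{rough} if $\gamma_i(k)>\rho$ or $h_i(k)>\rho^{3/4}$. The indicator $\chi_i(k)$ of this event is $\mathcal G_{k,i}$-measurable, and
\begin{equation}\label{chi}
\tot{\chi\gamma^2}\le\Psi(\rho)+\rho^{1/2}\tot{h^2}=\Psi(\rho)+o(\hn),\qquad
\tot{\chi\gamma}\le\rho^{-1}\tot{\gamma(\gamma+h)}\le C\hn/\rho .
\end{equation}

Choose a residue class modulo $T$ uniformly at random, independently of everything else. From now on, expectations include this choice. Cut time into blocks that start at $0$ and at the positive integers of the class. Let $k'$ be the start of the block containing $k$, and put $\mu=(1-\chi)(\zeta-g)$. Then $u=A+X+Y+Z$, where $A(k)=P^{k-k'}u(k')$ and
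\[
X(k)=\sum_{l=k'}^{k-1}P^{k-1-l}(\chi\zeta)(l),\quad
Y(k)=\sum_{l=k'}^{k-1}P^{k-1-l}((1-\chi)g)(l),\quad
Z(k)=\sum_{l=k'}^{k-1}P^{k-1-l}\mu(l).
\]
We call $X$ the rough part and $U=A+Y+Z$ the smooth part. We write $\gamma(X)$ for the field $\gamma_i(X(k))$, and similarly for the other parts. A plain $\gamma$ still means $\gamma(u)$.

\begin{lemma}\label{split}
The two parts satisfy:
\begin{itemize}
\item[(a)] $\tot{\gamma(U)^3}\le CK\rho^{\nu/2}\hn$;
\item[(b)] $\tot{\gamma(X)^2}\le\theta_1\Psi(\rho)+C\delta H+o(\hn)$ and $\tot{|X|}\le C\rho^{-3/2}\hn$;
\item[(c)] $\bigl|\E_Q\sum_k\bigl(F(U(k))-\sum_iB_i\sigma_i(k)^2\bigr)\bigr|\le C\Psi(\rho)+o(\hn)$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Each positive time starts a block with probability $1/T$. So the expected sum of $\En(u(k))$ over the starts of blocks is at most $\varepsilon n+\tot{\gamma^2}/T\le C\hn/T$. By (H1), $\gamma_i(P^su(k'))\le CK(s+1)^{-\nu}$. Combining these facts with (\ref{spec}),
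\begin{equation}\label{A}
\tot{\gamma(A)^2}\le C\hn,\qquad \tot{\gamma(A)^3}\le CKT^{-\nu}\hn,\qquad \tot{((I-P)A)^2}\le C\hn/T .
\end{equation}
Outside the rough set, $|g|\le C\rho^{3/4}\gamma\le C\rho^{7/4}$. Since $P$ is a contraction,
\begin{equation}\label{Y}
|Y|\le C,\qquad \tot{Y^2}\le CT^2\rho^{3/2}\hn\le C\rho^{1/2}\hn .
\end{equation}
Given the blocks, $Z_i(k)$ is a linear combination of the martingale differences $\mu_j(l)$ with deterministic coefficients, and $|\mu|\le C\min(\gamma,\rho)$. Its square function $\mathcal S$ satisfies
\[
\mathcal S_i(k)^2=\sum_{l=k'}^{k-1}\sum_jP^{k-1-l}(i,j)^2\mu_j(l)^2\le\sum_{l=k'}^{k-1}\bigl(P^{k-1-l}\mu(l)^2\bigr)_i .
\]
Thus $\mathcal S^2\le CT\rho^2$ and $\tot{\mathcal S^2}\le CT\hn$. Burkholder's inequality $\E_Q|Z|^3\le C\E_Q\mathcal S^3$ \cite{Bur} gives $\tot{|Z|^3}\le C\rho T^{3/2}\hn$. Together with (\ref{Y}),
\begin{equation}\label{YZ}
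\tot{|Y+Z|^3}\le C\rho^{1/4}\hn .
\end{equation}
Degrees are bounded, so $\tot{\gamma(f)^q}\le C\tot{|f|^q}$ for $q=1,2,3$. Part (a) follows from (\ref{A}), (\ref{YZ}) and $\nu\le1/2$.

(b) The field $X$ vanishes at the start of each block. Sum (\ref{energy}) over each block, with $f=X(k)$ and $z=(\chi\zeta)(k)$. By (\ref{cond}),
\[
\tot{\gamma(X)^2}\le\tot{\chi\bigl(2|PX|\,|g|+\theta\gamma^2+C\delta(\gamma^2+h^2)\bigr)} .
\]
Since $X=u-A-Y-Z$, we have $|PX|\le2\delta+P|Y+Z|$. By H\"older's inequality, $|g|\le1$, (\ref{total}) and (\ref{YZ}),
\[
\tot{|g|\,P|Y+Z|}\le\tot{|g|}^{2/3}\tot{|Y+Z|^3}^{1/3}=o(\hn).
\]
Hence $\tot{\gamma(X)^2}\le(\theta+C\delta)\tot{\chi\gamma^2}+C\delta H+o(\hn)$. Also $\tot{|X|}\le CT\tot{\chi\gamma}$. Now apply (\ref{chi}).

(c) By (b) and (\ref{total}), $\tot{\gamma(U)^2}\le C\hn$. So (\ref{FB}) and (\ref{Y}) allow us to replace $U$ by $A+Z$ at a cost of $o(\hn)$. Since $A(k)$ is known at time $k'$, we have $\E_QF(A(k),Z(k))=0$. By (H2) and (\ref{A}),
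\[
\E_Q\sum_k|F(A(k))|\le C(\eta+K/T)\hn=o(\hn).
\]
It remains to treat $Z$. For each $l$, the number of later times in the block of $l$ is uniform on $\{0,\dots,T-1\}$. Martingale differences are orthogonal, so
\[
\E_Q\sum_kF(Z(k))=\sum_{l,j}\tilde B_j\,\E_Q\mu_j(l)^2,\qquad
\tilde B_j=\frac1T\sum_{s_0=0}^{T-1}\sum_{s<s_0}F(P^se_j).
\]
By (\ref{FB}), (H2) and (\ref{spec}),
\[
|\tilde B_j-B_j|\le\frac CT\sum_{s_0=0}^{T-1}\bigl(\eta+K\En(P^{s_0}e_j)\bigr)\le C(\eta+K/T)=o(1).
\]
Finally, (\ref{cond}) gives $\E_Q[\mu^2\mid\mathcal G]=(1-\chi)\sigma^2+O(\rho^{3/4}\gamma^2)$. Removing the factor $1-\chi$ costs at most $C\tot{\chi\gamma^2}$, which is bounded by (\ref{chi}).
\end{proof}

\subsection{The Dirichlet Law}

Part (b) says that the rough set can regenerate only a fraction $\theta_1<1$ of its own energy, unless entropy is spent. We iterate this over thresholds, in the manner of Widman's hole-filling argument \cite{Wid}.

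\begin{lemma}\label{key}
If $\delta$ is small enough, then $\bigl|\E_Q\sum_k\ell(u(k))\bigr|\le H+o(n)$, uniformly over all $Q$ with $H<\infty$.
\end{lemma}

\begin{proof}
Let $\rho'=\rho^{\nu/4}$. By H\"older's inequality, Lemma \ref{split}(a) and (\ref{total}),
\[
\tot{\gamma(U)^2\,\mathbf 1\{\gamma>\rho'\}}\le\bigl(CK\rho^{\nu/2}\hn\bigr)^{2/3}\bigl(C\hn/\rho'^2\bigr)^{1/3}\le C(K\rho^{\nu/4})^{2/3}\hn=o(\hn).
\]
We have $\gamma\le\gamma(X)+\gamma(U)$ and $\tot{\gamma(X)^2}\le C\hn$. So Lemma \ref{split}(b) yields
\[
\Psi(\rho^{\nu/4})\le\theta_1\Psi(\rho)+C\delta H+o(\hn).
\]
Fix $J$ and apply this $J$ times, starting from $\rho=\varepsilon$. With $\rho_0=\varepsilon^{(\nu/4)^J}$ we obtain
\begin{equation}\label{iter}
\Psi(\rho_0)\le C(\theta_1^J\hn+\delta H)+o(\hn),
\end{equation}
where $C$ depends on neither $J$ nor $\delta$. Call a quantity \emph{small} if its absolute value obeys a bound of the form (\ref{iter}).

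The cubic error in (\ref{ell}) is small, because $\tot{\gamma^3}\le\rho_0\tot{\gamma^2}+\Psi(\rho_0)$. Now use the decomposition with $\rho=\rho_0^{1/2}$. Then $\Psi(\rho)\le\Psi(\rho_0)$, so $\tot{\gamma(X)^2}$ and the left side of Lemma \ref{split}(c) are small. Splitting according to whether $\gamma\le\rho_0$,
\[
\tot{\gamma\,\gamma(X)}\le C\rho_0\tot{|X|}+\Psi(\rho_0)^{1/2}\tot{\gamma(X)^2}^{1/2}.
\]
This is small too, since $\rho_0\rho^{-3/2}\to0$. We have $F(u)-F(U)=2F(u,X)-F(X)$, so (\ref{FB}) shows that $\E_Q\sum_k(F(u(k))-F(U(k)))$ is small. By (\ref{ell}), $\E_Q\sum_k\ell(u(k))$ is small.

Choose $\delta$ so that $C\delta\le1/2$ in this last bound. Since $J$ is arbitrary, the bound becomes $H/2+o(\hn)\le H+o(n)$.
\end{proof}

\begin{theorem}\label{main}
Consider a sequence of networks that is homogeneous with parameter $\alpha$. There is $\delta>0$, depending only on the bounds in (H0), such that the following hold.
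\begin{itemize}
\item[(i)] Every slowly varying $y\in[e^{-\delta},e^\delta]^n$ satisfies (\ref{MK}).
\item[(ii)] Let $\mathbf x(0)\in[0,1]^n$ be slowly varying, with $v$ bounded away from zero. If $\bar x\le\xi\le\bar x+\delta v/16$, then
\[
\PP(x^*\ge\xi)=\exp\bigl(-\alpha I(\xi)+o(n)\bigr).
\]
\end{itemize}
\end{theorem}

\begin{proof}
(i) Under $\PP$, the variables $\Phi_N$ converge boundedly to $\Phi_\infty=-\alpha\log(\omega^Ty)$. We must show that $\log\E e^{\Phi_\infty}-\Phi_0=o(n)$. By (\ref{dens}) and Jensen's inequality,
\[
\log\E e^{\Phi_N-\Phi_0}=\log\E_{Q_0}e^{\sum_{k<N}\ell(u(k))}\ge\E_{Q_0}\sum_{k<N}\ell(u(k)).
\]
Let $N\to\infty$ and apply Lemma \ref{key} with $Q=Q_0$. This gives the lower bound.

For the upper bound, let $Q$ have density proportional to $e^{\Phi_\infty}$ with respect to $\PP$. For fixed $n$ this density is bounded. Moreover $|\ell(u(k))|\le C\En(y(k))$, while (\ref{theta}) and (\ref{energy}) give $\E\sum_k\En(y(k))\le\|y\|^2/(1-\theta)$. So $\E_Q\sum_k|\ell(u(k))|<\infty$. Compute the entropy of $Q$ relative to $Q_0$ on the first $N$ rounds by (\ref{dens}), and let $N\to\infty$. Since $H(Q\,|\,\PP)=\E_Q\Phi_\infty-\log\E e^{\Phi_\infty}$, the result is
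\[
H=\Phi_0-\log\E e^{\Phi_\infty}+\E_Q\sum_k\ell(u(k))<\infty .
\]
Lemma \ref{key} now gives $\log\E e^{\Phi_\infty}-\Phi_0\le o(n)$.

(ii) Note that $\xi\le1$, because $v\le1-\bar x$. The concave function $\varphi(\tau)=\sum_i\pi_i\log(1-\tau(x_i(0)-\xi))$ has $\varphi'(0)=\xi-\bar x$, and $\varphi''\le-v/4$ on $[0,\delta/2]$. Its maximizer therefore lies in $[0,\delta/4]$. For $\tau\in[0,\delta/2]$, the vector with entries $1-\tau(x_i(0)-\xi)$ satisfies the hypotheses of (i). Apply Lemma \ref{invert} with $t_0=\delta/4$.
\end{proof}

\section{Examples of Homogeneous Networks}

Expanding the variance of one row gives, for $d_i\ge2$,
\begin{equation}\label{sigma}
\sigma_i(f)^2=(b_i-c_i)\sum_{j\sim i}(f_j-f_i)^2+\Bigl(\frac{c_i}{a_i^2}-1\Bigr)\bigl((I-P)f\bigr)_i^2 .
\end{equation}
Here $b_i-c_i=\frac12\E(w_{ij}-w_{il})^2>0$.

\subsection{Vertex-Transitive Graphs}

Suppose that all degrees equal $d$ and all $p_i$ equal $p$. With $M_q=\E(1+\mathrm{Bin}(d,p))^{-q}$, the moments computed in \cite{PTJ} are
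\[
a=\frac{1-M_1}{d},\qquad b=\frac{M_1-M_2}{d},\qquad c=\frac{1-3M_1+2M_2}{d(d-1)} .
\]
Put $r=(b-c)/a$ and $\beta=c/a^2-1+r$. Since $w_{ij}\le1/2$ for $j\ne i$, we have $0<r\le1/2$.

\begin{theorem}\label{transitive}
Fix $d\ge2$ and $p\in(0,1)$. Every sequence of connected vertex-transitive graphs of degree $d$, with $p_i=p$, is homogeneous with parameter $\alpha=\kappa n$, where
\begin{equation}\label{kappa}
\kappa=\frac1r\Bigl(1-r-\frac\beta n\sum_{j=1}^n\frac{1-\lambda_j}{1+\lambda_j}\Bigr)
\end{equation}
and the $\lambda_j$ are the eigenvalues of $P$. Theorem \ref{main} therefore applies, with $\delta$ depending only on $d$ and $p$.
\end{theorem}

\begin{proof}
The matrix $I-P$ is $a$ times the graph Laplacian. Summing (\ref{sigma}) over $i$ gives
\begin{equation}\label{S}
\sum_i\sigma_i(f)^2=f^T\bigl[r(I-P^2)+\beta(I-P)^2\bigr]f .
\end{equation}
Apply (\ref{theta}) to the eigenvectors of $P$. It shows that $r+\beta(1-\lambda_j)/(1+\lambda_j)\in[0,\theta]$ when $\lambda_j\ne1$. The same holds for $\lambda_j=1$, since $r\le1/2\le\theta$. Thus
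\begin{equation}\label{kbound}
(1-\theta)/r\le\kappa\le1/r,
\end{equation}
and (H0) holds.

By transitivity, $\E\omega_i^2$ does not depend on $i$. From (\ref{second}) and (\ref{S}),
\begin{equation}\label{var}
\var(\omega^Tf)=\E[\omega_1^2]\Bigl(r\sum_i(f_i-\pi^Tf)^2+\beta f^T(I-P)(I+P)^{-1}f\Bigr).
\end{equation}
Take $f=e_i$ and average over $i$. This gives $\E\omega_1^2=1/(rn(\kappa n+1))$, so $m_i=\kappa/r$. Then (\ref{S}) gives $F(f)=(\beta/r)\|(I-P)f\|^2$, which is (H2) with $\eta=0$.

For (H1) we use a standard entropy argument, as in \cite{BDKY}. The Shannon entropy $\mathsf H_s$ of $P^s(i,\cdot)$ does not depend on $i$. Hence
\[
\mathsf H_{s+1}-\mathsf H_s=\sum_jP_{ij}\,H\bigl(P^s(j,\cdot)\,|\,P^{s+1}(i,\cdot)\bigr).
\]
By the data processing inequality these increments are nonincreasing, so the one displayed is at most $(\log n)/(s+1)$. If $j$ equals $i$ or is adjacent to it, then $P_{ij}\ge a$. Pinsker's inequality bounds the $\ell^1$ distance from $P^s(j,\cdot)$ to $P^{s+1}(i,\cdot)$ by $\sqrt{2\log n/(a(s+1))}$. The triangle inequality gives (H1) with $\nu=1/2$.
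\end{proof}

\begin{remark}
If a fraction $\bar x$ of the agents start at $1$ and the others at $0$, then
\[
I(\xi)=\bar x\log\frac{\bar x}{\xi}+(1-\bar x)\log\frac{1-\bar x}{1-\xi}.
\]
This is the rate of a Beta law. Within the range of Theorem \ref{main}, it does not depend on the shape of the two regions. On a large two-dimensional torus with $p=1/2$, we have $r\approx0.2183$ and $\beta\approx-0.0458$. The spectral average in (\ref{kappa}) is about $0.5206$, which gives $\kappa\approx3.69$.
\end{remark}

\begin{remark}
The variance bound of \cite{PTJ} is driven by the eigenvalues close to $1$, but these contribute almost nothing to (\ref{kappa}). Their role is to make slowly varying initial conditions available. On an expander there are none with $v$ bounded below, and Theorem \ref{main}(ii) is then empty. When $\beta\ne0$, formula (\ref{var}) shows that for rough initial conditions even the variance depends on more than the histogram of $\mathbf x(0)$.
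\end{remark}

\subsection{Agents with Different Listening Probabilities}

Homogeneity does not require identical agents. The next result is proved in Appendix B.

\begin{theorem}\label{disorder}
Let $D\ge1$, and let $(p_i)_{i\in\mathbb Z^D}$ be i.i.d.\ with values in a compact subset of $(0,1)$. Assign these probabilities to the torus on $\{1,\dots,L\}^D$, so that $n=L^D$. There is $\kappa\in(0,\infty)$, depending only on $D$ and their common law, such that almost surely the tori are homogeneous with parameter $\alpha=\kappa n$. Theorem \ref{main} therefore applies to almost every realization of $(p_i)$.
\end{theorem}

\section{Deviations Far from the Mean}

\subsection{Reliable Links}

The restriction on $\xi$ in Theorem \ref{main} cannot be dropped. A large deviation can also be caused by a single agent that stops listening.

\begin{theorem}\label{fail}
Let $D\ge3$ and $\xi\in(1/2,1)$. On the $D$-dimensional torus of even side $L$, let $p_i=p$, and let $\mathbf x(0)$ be the indicator of the vertices whose first coordinate is at most $L/2$. If $p<1$ is close enough to $1$, then, with $\kappa$ as in (\ref{kappa}),
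\[
\liminf_{n\to\infty}\Bigl(\frac1n\log\PP(x^*\ge\xi)+\kappa I(\xi)\Bigr)>0 .
\]
\end{theorem}

\begin{proof}
Let $q=1-p\le1/2$ and $d=2D$. Constants in this proof depend only on $D$. Fix an agent $o$ with $x_o(0)=1$. The event $\mathcal A$ that $o$ hears nobody in the first $N$ rounds has probability $q^{dN}$.

Given $\mathcal A$, the mean of $1-x_i(N)$ is at most the probability that the chain $P$ started at $i$ avoids $o$ for $N$ steps. Expected hitting times of simple random walk on the torus are $O(n)$ for $D\ge3$ \cite[Ch.~10]{LP}, and $P$ moves with probability bounded below. Hence $\E[1-x^*\mid\mathcal A]\le Cn/N$. Taking $N=\lceil2Cn/(1-\xi)\rceil$ and using Markov's inequality, we get $\PP(x^*\ge\xi)\ge q^{dN}/2$. So
\[
\liminf_{n\to\infty}\frac1n\log\PP(x^*\ge\xi)\ge-\frac{C}{1-\xi}\log\frac1q .
\]
On the other hand, $b-c\le pq/4$ and $a\ge p/(d+1)$, so $r\le Cq$. By (\ref{kbound}) with $p_0=1/2$, we have $\kappa\ge1/(Cq)$. Since $I(\xi)>0$ does not depend on $p$ or $n$, the claim follows for small $q$.
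\end{proof}

\subsection{Rarely Active Links}

In the opposite regime, the Dirichlet law requires neither homogeneity nor slow variation. The proof is in Appendix C.

\begin{theorem}\label{sparse}
Let $p_i=p$. There is an absolute constant $C$ such that, for every connected graph of maximum degree $\Delta$ and every positive vector $y$,
\begin{equation}\label{sparseMK}
\Bigl|\log\E(\omega^Ty)^{-n}+n\sum_i\pi_i\log y_i\Bigr|\le Cp\Delta\,n\log\frac{\max_iy_i}{\min_iy_i}.
\end{equation}
Now let $n\to\infty$ with $p\Delta\to0$. Suppose that $\mathbf x(0)\in[0,1]^n$ and that the fraction of agents with $x_i(0)=1$ is bounded away from zero. Then (\ref{LD}) holds with $\alpha=n$ for every fixed $\xi<1$ with $\xi\ge\bar x$.
\end{theorem}

\section{Conclusions and Future Work}

On homogeneous networks, and for slowly varying initial conditions, the consensus value has the large deviations of a Dirichlet mean in a fixed neighborhood of its expectation. In that range, the variance parameter $\alpha$ and the weighted histogram of the initial values determine the whole tail exponent. This covers vertex-transitive graphs, where $\alpha$ is explicit, and tori with random listening probabilities.

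Our results are on the exponential scale, and they do not give the exact distribution on a fixed network. The true rate beyond the threshold also remains open. Theorem \ref{fail} suggests that it involves a second constant, which measures the cost of concentrating influence on a few agents.

\appendices

\section{From the Transform to the Tail}

We prove Lemma \ref{invert} by exponential tilting. Let $\Gamma$ be a Gamma variable of shape $\alpha$ and unit scale, independent of $\omega$, and put $\Xi=\Gamma(x^*-\xi)$. Then $\PP(x^*\ge\xi)=\PP(\Xi\ge0)$. Let $\varphi(\tau)=\sum_i\pi_i\log(1-\tau(x_i(0)-\xi))$. For $\tau=\tau_n+t$ with $t\in[0,t_0]$, (\ref{MK}) gives
\[
\E e^{\tau\Xi}=\E\bigl(1-\tau(x^*-\xi)\bigr)^{-\alpha}=e^{-\alpha\varphi(\tau)+o(n)} .
\]
Markov's inequality at $\tau_n$ gives the upper bound in (\ref{LD}).

We have $\varphi'(\tau_n)=0$, and $1/C\le-\varphi''\le C$ on $[\tau_n,\tau_n+t_0]$. Fix $t\in(0,t_0/2]$, and let $\tilde\PP$ be $\PP$ tilted by $e^{(\tau_n+t)\Xi}$. Then
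\[
\tilde\E e^{-t\Xi}\le e^{-\alpha t^2/C+o(n)},\qquad \tilde\E e^{t\Xi}\le e^{C\alpha t^2+o(n)} .
\]
So $\tilde\PP(0\le\Xi\le2C\alpha t)\to1$. Undoing the tilt on this event,
\[
\log\PP(\Xi\ge0)\ge-\alpha\varphi(\tau_n+t)-2C\alpha t(\tau_n+t)+o(n).
\]
Since $\varphi(\tau_n+t)\le I(\xi)$ and $t$ is arbitrarily small, the lower bound follows. \qed

\section{Homogeneity of Tori with Random Probabilities}

We prove Theorem \ref{disorder}. Constants depend only on $D$ and the law of the $p_i$.

\emph{Condition (H1).} On $\mathbb Z^D$, any admissible choice of the $p_i$ makes $P$ the random walk with unit conductances on the edges and loop weights $P_{ii}/a_i$ bounded above and below. These weighted graphs satisfy ellipticity, volume doubling and the Poincar\'e inequality with uniform constants. By Delmotte's theorem \cite{Del}, such graphs satisfy the parabolic Harnack inequality, and bounded solutions of their heat equation are H\"older continuous. In particular, for some $\nu\in(0,1/2]$,
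\[
|P^sf(i)-P^sf(j)|\le C(s+1)^{-\nu}\sup|f|\qquad(i\sim j).
\]
Extending the $p_i$ and $f$ periodically gives (H1) on the torus, with $K=C$.

By reversibility, $\sum_jP^s(j,i)\le C$. Applying the last estimate to $f=e_i$ along a path of $R\le L$ vertices, we obtain
\begin{equation}\label{return}
P^s(i,i)\le C/R+CR(s+1)^{-\nu}.
\end{equation}
On $\mathbb Z^D$ this holds for every $R$.

\emph{Locality of the second moments.} Let $\Sigma_n=\sum_i1/a_i$ and $\tilde m_i=\Sigma_n^2\,\E\omega_i^2$. By (\ref{second}),
\[
\tilde m_i=a_i^{-2}+\sum_l\mathcal J_{il}\tilde m_l,\qquad \mathcal J_{il}=\sum_{s\ge0}\sigma_l(P^se_i)^2 .
\]
By (\ref{theta}) and telescoping, for every $s_0\ge0$,
\begin{equation}\label{tail}
\sum_{s\ge s_0}\sum_la_l^{-1}\sigma_l(P^se_i)^2\le\theta\,a_i^{-1}P^{2s_0}(i,i).
\end{equation}
Taking $s_0=0$ shows that $\mathcal J$ has operator norm at most $\theta$ for the norm $\sup_ia_i|f_i|$. Hence $\tilde m=\sum_{j\ge0}\mathcal J^j(a^{-2})$. The same series defines a bounded positive stationary field $m^\infty$ on $\mathbb Z^D$.

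Truncate the sums over $j$ and $s$. By (\ref{return}) and (\ref{tail}), to any prescribed accuracy, $\tilde m_i$ equals a fixed bounded function of the probabilities within a fixed distance of $i$. This holds uniformly in $i$ and in large $L$, and the same function approximates $m_i^\infty$.

Let $\mathbf E$ denote expectation over the $p_i$, and put
\[
\vartheta_i=\tilde m_i(b_i-c_i),\qquad \Theta=\mathbf E[m_0^\infty(b_0-c_0)]>0,\qquad \kappa=\mathbf E[1/a_0]/\Theta .
\]
Take $R=\lceil\log^2n\rceil$. The local approximations to the $\vartheta_i$ in a box of side $R$ split into a bounded number of families, each consisting of independent variables. By Hoeffding's inequality, their average deviates from its mean by a given amount with probability at most $C'e^{-R/C'}$, where $C'$ depends on the accuracy. A union bound and the Borel--Cantelli lemma show that, almost surely, the average of $\vartheta_i$ is $\Theta+o(1)$ uniformly over all such boxes.

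\emph{Condition (H2).} Write $\nabla_ef(i)=f_{i+e}-f_i$ for the $D$ coordinate directions $e$, and let $\mathcal D(f)=2\sum_{e,i}\nabla_ef(i)^2$. This form is comparable to $\En(f)$. By (\ref{sigma}),
\[
\sum_i\tilde m_i\sigma_i(f)^2=\sum_{e,i}(\vartheta_i+\vartheta_{i+e})\nabla_ef(i)^2+O(\|(I-P)f\|^2).
\]
The Fourier transform bounds the $\ell^2$ norm of each second difference by that of the Laplacian. So $\|\nabla_{e'}\nabla_ef\|\le C\|(I-P)f\|$. Translating the weights $\vartheta$ by a vector of length $O(R)$ is the same as translating $\nabla_ef$ in the opposite direction. It therefore changes the sum by at most
\[
CR\,\mathcal D(f)^{1/2}\|(I-P)f\|\le\mathcal D(f)/R+CR^3\|(I-P)f\|^2 .
\]
Averaging over the translations in a box of side $R$ gives, uniformly in $f$,
\[
\sum_i\tilde m_i\sigma_i(f)^2=(\Theta+o(1))\mathcal D(f)+O(R^3\|(I-P)f\|^2).
\]
Finally, $m_i=\alpha(\alpha+1)\tilde m_i/\Sigma_n^2$ and $\En(f)=(\alpha/\Sigma_n)\mathcal D(f)-\|(I-P)f\|^2$. With $\alpha=\kappa n$, the law of large numbers gives $(\alpha+1)\Theta/\Sigma_n\to1$. This proves (H2) with $K=C\log^6n$. \qed

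\section{The Transform When Links Are Rarely Active}

We prove Theorem \ref{sparse}. Constants $C$ are absolute. Let $\epsilon=p\Delta$. Both sides of (\ref{sparseMK}) are unchanged when $y$ is scaled, so assume $\min_iy_i=1$. The left side is at most $n\log\max_iy_i$, so we may also assume that $\epsilon$ is smaller than any given absolute constant.

We have $a_i=p\,\E(2+\mathrm{Bin}(d_i-1,p))^{-1}\in[(1-\epsilon)p/2,\,p/2]$. For a large constant $\Lambda\ge2$ and $\epsilon\le1/(4\Lambda)$, put
\[
\kappa_i^\pm=(1\pm\Lambda\epsilon)\frac{p}{2a_i}=\alpha_\pm\pi_i .
\]
Then $\kappa_i^\pm\in[1/2,2]$ and $\pm(\kappa_i^\pm-1)\ge\Lambda\epsilon/2$. Fix a sign and write $\kappa_i$ for $\kappa_i^\pm$.

For adjacent $i,j$, let $s_{ij}=(y_i-y_j)/(y_i+y_j)=-s_{ji}$. Let $y'=Wy$, and define $\mathcal R_i$ by
\[
(y_i/y_i')^{\kappa_i}=1+2\kappa_i\sum_{j\sim i}w_{ij}s_{ij}+\mathcal R_i .
\]
Then $|\mathcal R_i|\le C(1+|S_i|)^2\sum_{j\in S_i}s_{ij}^2$. Indeed, if $|s_{ij}|\le1/2$ for all $j\in S_i$, this is Taylor's formula. Otherwise it follows from $y_i/y_i'\le1+|S_i|$. So the sets with $|S_i|\ge2$ contribute at most $Cp\epsilon\sum_js_{ij}^2$ to $\E|\mathcal R_i|$.

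If $S_i=\{j\}$, which has probability at least $p/2$, then $y_i/y_i'=1+s_{ij}$. In that case
\[
\mathcal R_i=\kappa_i(\kappa_i-1)s_{ij}^2\int_0^1(1-t)(1+ts_{ij})^{\kappa_i-2}\,dt,
\]
so $\pm\mathcal R_i\ge\Lambda\epsilon s_{ij}^2/24$.

The number $z_i=\E(y_i/y_i')^{\kappa_i}-1$ satisfies $|z_i|\le Cp\sum_j|s_{ij}|\le C\epsilon$. Hence $|\log(1+z_i)-z_i|\le Cp\epsilon\sum_js_{ij}^2$. The linear terms cancel when we sum over $i$, because $\kappa_ia_i$ is constant and $s_{ij}$ is antisymmetric. We conclude that
\[
\pm\sum_i\log\E(y_i/y_i')^{\kappa_i}\ge\Bigl(\frac{\Lambda}{48}-C\Bigr)p\epsilon\sum_i\sum_{j\sim i}s_{ij}^2\ge0
\]
once $\Lambda$ is large enough.

The rows are independent, so $\prod_iy_i(k)^{-\kappa_i^\pm}$ is a bounded submartingale for the plus sign and a bounded supermartingale for the minus sign. Letting $k\to\infty$,
\[
\E(\omega^Ty)^{-\alpha_+}\ge\prod_iy_i^{-\alpha_+\pi_i},\qquad
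\E(\omega^Ty)^{-\alpha_-}\le\prod_iy_i^{-\alpha_-\pi_i}.
\]
Since $\alpha_\pm=n(1+O(\epsilon))$ and $1\le\omega^Ty\le\max_iy_i$, this proves (\ref{sparseMK}).

For the second claim, $n\pi_i\to1$ uniformly. So the total $\pi$-weight $\varpi$ of the agents with $x_i(0)=1$ is bounded below, and so is $v\ge\varpi(1-\xi)^2$. The function $\varphi$ of Appendix A has $\varphi'(0)\ge0$, and it tends to $-\infty$ as $\tau\uparrow1/(1-\xi)$. It therefore has a critical point $\tau_n\in[0,1/(1-\xi))$, which is its maximizer.

For $y_i=1-\tau_n(x_i(0)-\xi)$, the equation $\varphi'(\tau_n)=0$ gives $\sum_i\pi_i/y_i=1$. Hence $\varpi\le y_i\le1/(1-\xi)$ for all $i$. By (\ref{sparseMK}), Lemma \ref{invert} applies with a sufficiently small $t_0$. \qed

\end{document}
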